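# Mixing Archimedean copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of nesting Archimedean copulas from different families, with sectors of arbitrary size, is studied. For each of the families of Clayton, Frank, Gumbel, and Joe, and for Nelsen's family no. 12, all completely monotone generators that are parents of some member of the family are characterized by an explicit criterion. The generators meeting all five criteria are dense. Among the five classical families of Ali-Mikhail-Haq, Clayton, Frank, Gumbel, and Joe, exactly seven ordered pairs of different families can be nested once independence is excluded. Six of these pairs appear to be new. Finally, consider finitely many classical copulas with prescribed parameters, none of them the independence copula. They can be joined by an Archimedean parent other than independence if and only if they do not include both a Clayton copula with parameter below $1/2$ and an Ali-Mikhail-Haq, Frank, or Joe copula.

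**Keywords**

Nested Archimedean copulas, nesting condition, frailty distributions, Bernstein functions, tail dependence

## 1 Introduction

A nested Archimedean copula joins several groups of variables, called sectors, through a parent copula. One would like to choose the family of each sector freely, e.g. Clayton's family for a sector with lower tail dependence and Gumbel's for one with upper tail dependence. The difficulty is that the resulting function need not be a copula.

Joe (1997) and McNeil (2008) showed that a child generator $\psi_1$ may be placed under a parent $\psi_0$ if $(\psi_0^{-1}\circ\psi_1)'$ is completely monotone. Hofert (2008) found the first examples from different families. His list contains a single pair from the five classical families, namely Clayton under Ali-Mikhail-Haq, and no pair involving Frank, Gumbel, or Joe. Hering, Hofert, Mai, Scherer (2010) construct children of a given parent from Lévy subordinators, which does not decide whether a prescribed child is admissible. The condition of Joe and McNeil is known not to be necessary, see Hofert, Pham (2013), and Rezapour (2015) gives a weaker sufficient one. Górecki, Hofert, Holeňa (2017) develop estimators for the known combinations, and Górecki, Hofert, Okhrin (2021) gain flexibility through outer powers. Yang, Li (2026) still describe (Ali-Mikhail-Haq, Clayton) as the only documented cross-family pair with a closed-form nesting condition.

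Our aim is to decide which combinations are possible when the sectors may be arbitrarily large. There are three main results.

- Theorem 3.4 identifies, among all completely monotone generators, the possible parents of five families. Although nesting constrains derivatives of every order, the criteria involve at most two derivatives, together with a condition on the support of the frailty, on the growth of the generator, or on its zeros.
- Theorem 4.1 shows that the classical families are ordered by the two chains
$$\text{Ali-Mikhail-Haq}\to\text{Frank}\to\text{Joe}\to\text{Gumbel},\qquad \text{Ali-Mikhail-Haq}\to\text{Clayton}.$$
Independence aside, a family can be nested in a different one precisely if it comes later in one of the chains. In particular, the list in Table 3 of Hofert (2008) is not exhaustive.
- Theorem 5.1 decides when classical copulas with prescribed parameters have a common parent other than independence. There is exactly one obstruction, and it has a sharp threshold at Clayton's parameter $1/2$.

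Section 2 derives necessary conditions for nesting. Sections 3, 4, and 5 prove the three results in turn. Section 6 contains examples, and Section 7 summarizes what is settled and what is left open.

## 2 Nesting conditions

### 2.1 Generators

Let $\Psi_\infty$ be the class of functions $\psi(t)=\mathbb E e^{-tV}$ with a random variable $V>0$, the *frailty*. Rescaling $V$ does not change the copula generated by $\psi$. We regard $\psi$ as defined on its whole half-plane of convergence $\operatorname{Re}t>t_\psi$, where $t_\psi\in[-\infty,0]$, and put
$$\kappa=\frac{\psi''}{(\psi')^2}\quad\text{on }(t_\psi,\infty).$$
For $t>0$, the product $\psi\kappa\ge1$ is the cross ratio of Oakes (1989).

We call $\psi$ *unbounded* if $\psi(t)\to\infty$ as $t\downarrow t_\psi$. We call $\psi$ *lattice* if, after rescaling, $V$ takes values in $\mathbb N=\{1,2,\dots\}$ and $\mathbb P(V=1)>0$. Lattice generators are always normalized in this way, so that $\psi(t)=P(e^{-t})$ for a probability generating function $P$ with $P(0)=0<P'(0)$.

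Table 1 follows by direct computation. Its first five families are called *classical*. The last one is the outer power family of $1/(1+t)$, numbered as in Nelsen (2006).

| Family | $\vartheta$ | $\psi(t)$ | Lattice | Unbounded | Formula for $\kappa$ |
|---|---|---|---|---|---|
| Ali-Mikhail-Haq | $(0,1)$ | $(1-\vartheta)/(e^t-\vartheta)$ | yes | yes | $\psi\kappa=1+\vartheta e^{-t}<2$ |
| Clayton | $(0,\infty)$ | $(1+t)^{-1/\vartheta}$ | no | yes | $\psi\kappa=1+\vartheta$ |
| Frank | $(0,\infty)$ | $-\log(1-(1-e^{-\vartheta})e^{-t})/\vartheta$ | yes | yes | $\kappa=\vartheta/(1-e^{-\vartheta\psi})$ |
| Gumbel | $(1,\infty)$ | $\exp(-t^{1/\vartheta})$ | no | no | $\psi\kappa=1-(\vartheta-1)/\log\psi$ |
| Joe | $(1,\infty)$ | $1-(1-e^{-t})^{1/\vartheta}$ | yes | no | $(1-\psi)\kappa=\vartheta e^t-1$ |
| No. 12 | $(1,\infty)$ | $(1+t^{1/\vartheta})^{-1}$ | no | no | $\psi(1-\psi)\kappa=\vartheta+1-2\psi$ |

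**Table 1** The families considered. The parameter ranges exclude independence.

### 2.2 Sufficient and necessary conditions

Let $\psi_0,\psi_1\in\Psi_\infty$ be a parent and a child, with frailties $V_i$, abscissas $t_i$, and functions $\kappa_i$. Their *node* is $g=\psi_0^{-1}\circ\psi_1$. We distinguish three conditions.

**(S)** $g'$ is completely monotone.

**(N)** $e^{-vg}$ is completely monotone for every $v$ in the support of $V_0$.

**(W)** For every $d\in\mathbb N$, the following function is a copula:
$$\psi_0\big(\psi_0^{-1}(u_0)+g(\psi_1^{-1}(u_1)+\dots+\psi_1^{-1}(u_d))\big).\tag{1}$$

Condition (S) is that of Joe and McNeil, and it implies (N). Condition (N) is all that the construction of McNeil (2008) uses. Given $V_0=v$, one draws the frailty of the child from the law with transform $e^{-vg}$. Its unconditional transform is $\psi_1$, so the step can be repeated down a tree. Thus, if (N) holds on every edge, the nested structure is a copula for all sector sizes. Conversely, (1) is a margin of any nested structure containing the edge, with $d$ variables under the child and a further variable under the parent. Hence
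$$\text{(S)}\Rightarrow\text{(N)}\Rightarrow\text{(W)},$$
and a failure of (W) rules out the edge as soon as the child has sufficiently many variables.

We mostly verify (S) through the following fact, see Schilling, Song, Vondraček (2012), Theorem 6.2.

**Theorem 2.1 (Pick criterion)**
If a nonnegative function $g$ on $(0,\infty)$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}g(t)\ge0$ for $\operatorname{Im}t>0$, then $g'$ is completely monotone.

Concavity of $g$ on $[0,\infty)$ is a classical condition for ordering two Archimedean copulas, see Genest, MacKay (1986). The main point of the next lemma is that (W) forces concavity at negative arguments as well.

**Lemma 2.2**
Assume (W), and let $m=\operatorname{ess\,inf}V_0$.

(a) If $m=0$, then (S) holds. If $m>0$, then $e^{-mg}$ is completely monotone. In particular, for a lattice parent both (W) and (N) are equivalent to complete monotonicity of $e^{-g}$.

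(b) The node extends to an increasing, concave, real analytic map $g:(t_1,\infty)\to(t_0,\infty)$ with $\psi_0\circ g=\psi_1$ and $\kappa_0\circ g\le\kappa_1$. If $\psi_1$ is unbounded, then so is $\psi_0$, and $g$ is onto.

(c) If $\psi_1$ is lattice, then so is $\psi_0$.

**Proof**
For $x>0$, put $L_x(t)=\psi_0(x+g(t))$. Let $(U_0,\dots,U_d)$ follow (1), and put $T_i=\psi_1^{-1}(U_i)$. Then
$$\sum_{j=0}^d(-1)^j\binom dj L_x(t+jh)=\mathbb P\big(U_0\le\psi_0(x),\ T_1\in[t,t+h),\ T_2,\dots,T_d\in[0,h)\big)\ge0.$$
The same holds for $\psi_1-L_x$ with the event $U_0>\psi_0(x)$. Since $d$ is arbitrary, both functions are completely monotone. By Bernstein's Theorem, $L_x$ is the transform of a measure $\mu_x$ of mass $\psi_0(x)$, and $\mu_x\le\mu$, where $\mu$ is the law of $V_1$.

For Part (a), let $F_0$ be the law of $V_0$. As $x\to\infty$, the probability measures proportional to $e^{-xv}dF_0(v)$ and to $ve^{-xv}dF_0(v)$ converge weakly to the point mass at $m$. Therefore
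$$\frac{L_x(t)}{\psi_0(x)}\to e^{-mg(t)},\qquad \frac{L_x'(t)}{\psi_0'(x)}\to g'(t)e^{-mg(t)}.\tag{2}$$
Pointwise limits preserve complete monotonicity, which gives the first two claims. The last one follows by taking integer powers.

For Part (b), the bound $\mu_x\le\mu$ shows that $L_x$ is real analytic on $(t_1,\infty)$, with negative derivative. As the mass of $\mu_x$ tends to zero, it also shows that $L_x(t)\to0$ for every $t>t_1$. Given $t'>t_1$, choose $x$ with $L_x(t')<1$. Then $\psi_0^{-1}\circ L_x-x$ continues $g$ analytically to $(t',\infty)$, with positive derivative. Hence $g$ continues to $(t_1,\infty)$, and $\psi_1\circ g^{-1}$ continues $\psi_0$ to the range of $g$.

The Laplace transform of a positive measure is singular at a finite abscissa of convergence, see Widder (1946), Chapter II, Theorem 5b. It follows that $g>t_0$ and $\psi_0\circ g=\psi_1$ on $(t_1,\infty)$. This also gives the claim about unboundedness. By the same theorem, $g'$ (if $m=0$) or $e^{-mg}$ (if $m>0$) is a convergent Laplace transform on all of $(t_1,\infty)$. Such transforms are nonincreasing and log-convex, so $g$ is concave. Finally, $\psi_1'=\psi_0'(g)g'$ and $\psi_1''=\psi_0''(g)(g')^2+\psi_0'(g)g''\ge\psi_0''(g)(g')^2$, so $\kappa_1\ge\kappa_0\circ g$.

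For Part (c), each $\mu_x$ is carried by $\mathbb N$. By (2), $e^{-mg(t)}\le e^{-t}$, so $m>0$ and we may assume $m=1$. Again by (2), $e^{-g(t)}=f(e^{-t})$ for the generating function $f$ of a law on $\mathbb N$. The generating function $P_1$ of $V_1$ satisfies $P_1(z)=\mathbb Ef(z)^{V_0}\le f(z)$ on $(0,1)$, so $f'(0)>0$. For small $w>0$, therefore, $\mathbb Ew^{V_0}=P_1(f^{-1}(w))$ is a convergent series $\sum_{k\ge1}c_kw^k$ with $c_1>0$. Uniqueness of Laplace transforms shows that $V_0$ has the law $\sum_kc_k\delta_k$. □

## 3 The possible parents of five families

### 3.1 Continuation of inverse generators

As its parameter grows, each of the last five generators in Table 1 maps the relevant complex domain into a thin neighborhood of a real interval. We therefore need to control $\psi_0^{-1}$ only near the real axis.

Write $D(x,r)$ for the open disc with center $x$ and radius $r$. Suppose that $x$ is real, that $F$ is holomorphic on $D(x,r)$ and real on its real diameter, and that
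$$|F'/F'(x)-1|\le1/3\quad\text{on }D(x,r).\tag{3}$$
Then $F$ is injective, and by Rouché's Theorem it has a holomorphic inverse on $D(F(x),2r|F'(x)|/3)$. Local inverses of a monotone function obtained in this way agree on overlaps, because they agree on real intervals.

**Lemma 3.1**
Let $\psi\in\Psi_\infty$ and $u,\rho>0$. Suppose that $[u,u+\rho]\subset\psi((t_\psi,\infty))$ and that $\kappa\le1/\rho$ on $\psi^{-1}([u,u+\rho])$. Then $\psi^{-1}$ extends holomorphically to $D(u,\rho/6)$. On this disc, $\operatorname{Im}\psi^{-1}(w)$ and $\operatorname{Im}w$ have opposite signs, and $|(\psi^{-1})'(w)|\le\frac32|(\psi^{-1})'(u)|$.

**Proof**
Put $t=\psi^{-1}(u)$, $k=|\psi'(t)|$, $r=\rho/(4k)$, and $y_0=t-\psi^{-1}(u+\rho)$. Since $(1/|\psi'|)'=\kappa$, we have $|\psi'(t-y)|\le4k/3$ for $0\le y\le\min(r,y_0)$. If $y_0\le r$, integration would give $\rho\le4kr/3=\rho/3$. So $r<y_0$, and for complex $|z|<r$,
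$$|\psi'(t+z)-\psi'(t)|\le\mathbb E\big[Ve^{-tV}(e^{rV}-1)\big]=|\psi'(t-r)|-k\le k/3.$$
This is (3). The inverse exists on $D(u,\rho/6)$, and its derivative has negative real part and modulus at most $3/(2k)$. Integrating along vertical segments gives the statement about signs. □

**Lemma 3.2**
Let $F$ be holomorphic on a strip $|\operatorname{Im}\xi|<\delta$ and real on $\mathbb R$, with $|\operatorname{Im}F|\le\pi/2$ and $c=\inf_{\mathbb R}F'>0$. Then $F'$ is bounded on $\mathbb R$, and $F^{-1}$ extends holomorphically to a strip around $\mathbb R$ on which its derivative is bounded and has positive real part.

**Proof**
The derivative estimates for the bounded harmonic function $\operatorname{Im}F$ give $|F'|,|F''|\le M$ for $|\operatorname{Im}\xi|\le\delta/2$. Hence (3) holds at every real $x$ with $r=\min(\delta/2,c/(3M))$. Since $F(\mathbb R)=\mathbb R$, the local inverses cover the strip of half-width $2rc/3$. □

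The nodes with a Frank or Joe child need a different argument. Write the child as $\psi_1(t)=p(ce^{-t})$, where
$$p(z)=-\frac{\log(1-z)}{\vartheta},\quad c=1-e^{-\vartheta},\qquad\text{or}\qquad p(z)=1-(1-z)^{1/\vartheta},\quad c=1.$$
In both cases, $p$ is holomorphic on $\mathbb C\setminus[1,\infty)$, vanishes only at zero, and preserves the upper half-plane.

Let $\Delta$ be the disc $|z|\le4$ slit along $[1,4]$, with both banks of the slit included and the point $1$ removed. Put $\beta=\min_{3\le x\le4}\arg p(x+i0)$. For Frank's family $\beta\ge\pi/2$, and for Joe's family $\beta\ge\arg(1-e^{-i\pi/\vartheta})=(1-1/\vartheta)\pi/2$.

**Lemma 3.3**
Let $\psi_0(t)=P(e^{-t})$ be lattice, $Q=P^{-1}$, and $\ell(w)=\log(Q(w)/w)$. Let $\psi_1$ be a Frank or Joe generator. Suppose that $\ell$ continues holomorphically to a neighborhood of $p(\Delta)$ and that

(i) $\ell(w)=O(1+|w|)$ on $p(\Delta)$;

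(ii) $\arg w+\operatorname{Im}\ell(w)\ge0$ for $w=p(x+i0)$, $1<x\le4$;

(iii) $|\ell(p(z))-\ell(0)|\le\beta/20$ for $z\in\Delta$ with $|z|\ge3$.

Then (S) holds.

**Proof**
Expand $\log(p(z)/z)+\ell(p(z))=\sum_{n\ge0}\nu_nz^n$ for $|z|<1$. Since $e^{-g(t)}=Q(p(ce^{-t}))$, we have $g'(t)=1+\sum_{n\ge1}n\nu_nc^ne^{-nt}$. It suffices to show that $\nu_n\ge0$ for $n\ge1$.

Apply Cauchy's formula to $\log(p(z)/z)$ on the slit plane and to $\ell\circ p$ on $\Delta$. Both functions grow at most logarithmically at $1$, and so does the first one at infinity. We obtain
$$\begin{aligned}\nu_n={}&\frac1\pi\int_1^\infty\frac{\arg p(x+i0)}{x^{n+1}}\,dx+\frac1\pi\int_1^4\frac{\operatorname{Im}\ell(p(x+i0))}{x^{n+1}}\,dx\\&+\frac1{2\pi i}\oint_{|z|=4}\frac{\ell(p(z))-\ell(0)}{z^{n+1}}\,dz.\end{aligned}$$
By (ii), the combined numerator of the first two integrals is nonnegative. By (iii), it is at least $19\beta/20$ on $[3,4]$, and the last term is at most $4^{-n}\beta/20$ in modulus. Hence $\nu_n\ge\frac{\beta}{20}4^{-n}\big(\frac{19}{4\pi}-1\big)>0$. □

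### 3.2 The characterization

**Theorem 3.4**
Let $\psi_0\in\Psi_\infty$, and fix one of the families in Table 2. The following statements are equivalent.

(a) Some member of the family satisfies (W) with parent $\psi_0$.

(b) Every member with sufficiently large parameter satisfies (S) with parent $\psi_0$.

(c) $\psi_0$ meets the criterion given in Table 2.

Moreover, for Clayton's family, (W) requires $\vartheta\ge K-1$, and under the criterion (S) holds for all $\vartheta\ge6\pi K$.

| Child | Criterion for the parent $\psi_0$ |
|---|---|
| Clayton | $\psi_0$ is unbounded and $K=\sup_{t>t_0}\psi_0\kappa_0<\infty$ |
| Frank | $\psi_0$ is lattice and unbounded, and $\sup_{t_0<t\le0}\kappa_0<\infty$ |
| Joe | $\psi_0$ is lattice and $\limsup_{t\downarrow0}(1-\psi_0)\kappa_0<\infty$ |
| No. 12 | $\sup_{t>0}\psi_0(1-\psi_0)\kappa_0<\infty$ |
| Gumbel | $\psi_0$ has no zeros in some angle $\lvert\arg t\rvert<\delta$, and $\inf_{t>0}t\psi_0'/(\psi_0\log\psi_0)>0$ |

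**Table 2** Necessary and sufficient criteria for being a parent of some member of a family.

**Proof**
Clearly (b) implies (a). For the first four families, Lemma 2.2 (b) and (c), combined with Table 1, show that (a) implies (c), and also that $K\le1+\vartheta$. It remains to prove that (c) implies (b) for these families, and to treat Gumbel's family.

*Clayton's family.* Lemma 3.1 applies at every $u>0$ with $\rho=u/K$. The resulting discs cover the angle $|\arg w|<1/(6K)$. For $\vartheta\ge6\pi K$, the function $(1+t)^{-1/\vartheta}$ maps $\mathbb C\setminus(-\infty,0]$ into this angle and reverses the sign of the imaginary part. Since $\psi_0^{-1}$ reverses it again, Theorem 2.1 gives (S).

*Family no. 12.* Let $C$ be the supremum in the criterion. Lemma 3.1 applies at every $u\in(0,1)$ with $\rho=u(1-u)/(C+1)$. For $t\notin(-\infty,0]$, put $y=t^{1/\vartheta}$ and $u=\psi_1(|t|)$. Then
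$$|\psi_1(t)-u|=\frac{\big|y-|y|\big|}{|1+y|\,(1+|y|)}\le\frac{\pi/\vartheta}{\cos(\pi/(2\vartheta))}\,u(1-u),$$
which is less than $\rho/6$ for large $\vartheta$. As $\psi_1$ reverses the sign of the imaginary part, Theorem 2.1 applies as before.

*Frank's and Joe's families.* We check the hypotheses of Lemma 3.3. We have $Q(0)=0$ and $Q'>0$ on $[0,1/2]$. So for small $\delta>0$, the function $Q$ is holomorphic on the closed rectangle
$$-\delta\le\operatorname{Re}w\le1/2+\delta,\qquad|\operatorname{Im}w|\le\delta,$$
with $\operatorname{Re}Q'>0$ and $\operatorname{Re}(Q(w)/w)>0$. In its upper half, $\operatorname{Im}Q>0$, and so $\arg w+\operatorname{Im}\ell(w)=\arg Q(w)\in(0,\pi)$.

After decreasing $\delta$, Lemma 3.1 applies with $\rho=\delta$ at every $u\ge1/2$ in Frank's case. In Joe's case it applies with $\rho=\delta(1-u)$ at every $u\in[1/2,1)$. On these discs, $\ell(w)=-\psi_0^{-1}(w)-\log w$, so that $\arg w+\operatorname{Im}\ell(w)>0$ for $\operatorname{Im}w>0$. Since $|(\psi_0^{-1})'(u)|$ decreases in $u$, Lemma 3.1 also gives $\ell(w)=O(1+|w|)$.

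On $\Delta$, Frank's function satisfies $\operatorname{Re}p\ge-(\log5)/\vartheta$ and $|\operatorname{Im}p|\le\pi/\vartheta$. Joe's function satisfies $1-5^{1/\vartheta}\le\operatorname{Re}p<1$ and $|\operatorname{Im}p|\le(1-\operatorname{Re}p)\tan(\pi/\vartheta)$ if $\vartheta>2$. For large $\vartheta$, the open rectangle and the discs therefore cover $p(\Delta)$, and (i) and (ii) hold. As $\vartheta\to\infty$, we have $p\to0$ uniformly on $3\le|z|\le4$, while $\beta\ge\pi/4$. This gives (iii).

*Gumbel's family.* Put $\Phi=-\log\psi_0$ and $F(\xi)=\log\Phi(e^\xi)$. With $t=e^\xi$,
$$F'(\xi)=\frac{t\psi_0'(t)}{\psi_0(t)\log\psi_0(t)}\le1,$$
because $\Phi$ is concave and $\Phi(0)=0$. The node is
$$g(t)=\exp F^{-1}\big((\log t)/\vartheta\big).\tag{4}$$

Assume (c), with $\delta\le\pi/2$. Then $\Phi$ is holomorphic in the zero-free angle, and $\operatorname{Re}\Phi>0$ since $|\psi_0|<1$. So Lemma 3.2 applies to $F$. For large $\vartheta$, the exponent in (4) is holomorphic on $\mathbb C\setminus(-\infty,0]$, and its imaginary part lies in $(0,\pi)$ for $\operatorname{Im}t>0$. Theorem 2.1 gives (b).

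Now assume (a). We claim that $g$ extends holomorphically to $\operatorname{Re}t>0$, with $\operatorname{Re}g>0$. If $m=0$, this holds because $g$ is a nonconstant Bernstein function. If $m>0$, then $H=e^{-mg}$ is the transform of a law on $(0,\infty)$, so $|H|<1$ in the half-plane, and it suffices to exclude zeros of $H$. Suppose there is one, and continue $g=-(\log H)/m$ along a path from $1$ to this zero that meets no other zero. The identity $\psi_0(g(t))=\exp(-t^{1/\vartheta})$ persists along the path. At its end, $\operatorname{Re}g\to\infty$, so the left side tends to zero while the right side does not. This proves the claim.

By (4), $G=F^{-1}$ is given by $G(\xi)=\log g(e^{\vartheta\xi})$. It is thus holomorphic for $|\operatorname{Im}\xi|<\pi/(2\vartheta)$, with $|\operatorname{Im}G|<\pi/2$, and $G'\ge1$ on $\mathbb R$. Lemma 3.2, applied to $G$, shows that $\inf F'>0$ and that $F$ is holomorphic on a strip. Hence $\psi_0(t)=\exp(-e^{F(\log t)})$ has no zeros in an angle around $(0,\infty)$, which is (c). □

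**Corollary 3.5**
Every lattice generator with bounded frailty meets all five criteria. Every Archimedean copula with generator in $\Psi_\infty$ is a pointwise limit of copulas with such generators.

**Proof**
If $1\le V_0\le n$, then $\psi_0$ is unbounded and $\psi_0\kappa_0\le n$. This gives the first four criteria. The zeros of $\psi_0(t)=P(e^{-t})$ come from the finitely many nonzero roots of the polynomial $P$, none of which is positive. Their real parts are bounded and their imaginary parts are bounded away from zero, so a thin angle avoids them. The ratio in the last criterion is positive and continuous, and it tends to $1$ at zero and at infinity.

Given any frailty $V$, let $V^{(n)}$ equal $1$ with probability $1/n$, and $\min(\lceil nV\rceil,n^2)$ otherwise. Then $V^{(n)}/n\to V$ in law. The corresponding generators and their inverses converge, and hence so do the copulas. □

Sectors of all five families can therefore be combined under a parent that approximates any prescribed one, provided that the dependence within the sectors is strong enough.

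## 4 Nesting one classical family in another

In this section, $\vartheta_0$ and $\vartheta_1$ denote the parameters of parent and child, in the ranges of Table 1. For an Ali-Mikhail-Haq parent we write $q=\vartheta_0/(1-\vartheta_0)$, and for a Gumbel child we write $\omega=\pi/\vartheta_1$.

| (Parent, child) | Parameter range | Condition obtained | Range necessary for (W) |
|---|---|---|---|
| (Ali-Mikhail-Haq, Clayton) | $\vartheta_1\ge1$ | (S) | yes |
| (Ali-Mikhail-Haq, Frank) | $\vartheta_1\ge2q$ | (S) | yes |
| (Ali-Mikhail-Haq, Joe) | $\vartheta_1\ge1+2q$ | (S) | yes |
| (Frank, Joe) | $\vartheta_1\ge1+\vartheta_0$ | (N) | yes |
| (Joe, Gumbel) | $\vartheta_1\ge\max(\vartheta_0,2)$ | (S) | if $\vartheta_0\ge2$ |
| (Ali-Mikhail-Haq, Gumbel) | $\vartheta_1\ge2$, $q\le e^{\pi\cot\omega}$ | (S) | not claimed |
| (Frank, Gumbel) | $\vartheta_1\ge2$, $\vartheta_0\le\pi e^{\omega\cot\omega}/\sin\omega$ | (S) | not claimed |

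**Table 3** All pairs of different classical families that can be nested for arbitrary sector sizes.

**Theorem 4.1**
(a) An ordered pair of different classical families satisfies (W) for some parameters if and only if it appears in Table 3.

(b) In the listed parameter ranges, the condition in the third column holds. The ranges are necessary for (W) as stated in the fourth column.

**Proof**
The if part of (a) follows from (b). For the only if part, compare Tables 1 and 2.

- A Clayton child needs an unbounded parent with bounded $\psi_0\kappa_0$. This excludes Frank, Gumbel, and Joe.
- A Frank child needs an unbounded lattice parent. This excludes Clayton, Gumbel, and Joe.
- A Joe child needs a lattice parent. This excludes Clayton and Gumbel.
- A Gumbel child excludes Clayton, for which $t\psi_0'/(\psi_0\log\psi_0)\to0$ as $t\to\infty$.
- By Lemma 2.2, an Ali-Mikhail-Haq child needs an unbounded lattice parent with $\psi_0\kappa_0\le2$. This excludes the other four families.

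We now prove Part (b).

*Clayton under Ali-Mikhail-Haq.* Sufficiency is due to Hofert (2008). The node is $g(t)=\log((1-\vartheta_0)(1+t)^{1/\vartheta_1}+\vartheta_0)$. If $\vartheta_1<1$, its positive derivative tends to zero as $t\downarrow-1$, contradicting the concavity in Lemma 2.2 (b). This threshold corresponds to the one found by Yannaros (1988) for thinning gamma renewal processes.

In the next three cases, both generators are lattice. Let $P_1(z)=\sum_{n\ge1}p_nz^n$ be the generating function of $V_1$, and put $f=Q\circ P_1$, so that $e^{-g(t)}=f(e^{-t})$. By Lemma 2.2 (a), both (W) and (N) mean that $f$ is a probability generating function.

*Frank or Joe under Ali-Mikhail-Haq.* The ratio $p_{n+1}/p_n$ equals $(1-e^{-\vartheta_1})n/(n+1)$ or $(n-1/\vartheta_1)/(n+1)$, and it increases with $n$. For such log-convex sequences, the theorem of Kaluza (1928) states that $P_1(z)=p_1z/(1-b(z))$, where $b(z)=\sum_{n\ge1}b_nz^n$ has nonnegative coefficients. Here $b_1=p_2/p_1$, and the series converges for $|z|<1$ since $P_1(z)/z$ has no zeros there. Thus
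$$f(z)=\frac{P_1(z)}{(1-\vartheta_0)(1+qP_1(z))}=\frac{p_1z}{(1-\vartheta_0)\big(1-(b(z)-qp_1z)\big)}.$$
If $q\le p_2/p_1^2$, then $b(z)-qp_1z$ has nonnegative coefficients. So does $\log(f(z)/z)$, apart from its constant term, and (S) follows. If $q>p_2/p_1^2$, the coefficient of $z^2$ in $f$ is negative. It remains to note that $p_2/p_1^2$ equals $\vartheta_1/2$ for Frank's family and $(\vartheta_1-1)/2$ for Joe's.

*Joe under Frank.* Here $f=(1-e^{-\vartheta_0P_1})/(1-e^{-\vartheta_0})$. With $\alpha=1/\vartheta_1$,
$$\log\frac{f'(z)}{f'(0)}=\sum_{n\ge1}\frac{1-\alpha-\vartheta_0np_n}{n}\,z^n.$$
The sequence $np_n$ decreases from $p_1=\alpha$. If $\vartheta_0\alpha\le1-\alpha$, all these coefficients are nonnegative, and hence so are those of $f$. Otherwise $f''(0)<0$.

*Gumbel children.* Let $\omega\le\pi/2$ and $\Sigma=\{e^{-x}:|\arg x|<\omega\}$, a subset of the punctured unit disc. Suppose that $Q$ is holomorphic on $\Sigma$, that it preserves the sign of the imaginary part there, and that $Q(w)/w>0$ for real $w\in\Sigma$. Then $Q(w)/w\notin(-\infty,0]$. With the principal logarithm, the function
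$$h(x)=x-\log\big(Q(e^{-x})/e^{-x}\big)$$
is therefore holomorphic for $|\arg x|<\omega$, and $g(t)=h(t^{1/\vartheta_1})$.

If $\operatorname{Im}x\ge\pi$, then $\operatorname{Im}h(x)>0$. If $0<\operatorname{Im}x<\pi$, then $\operatorname{Im}h(x)\in(-\pi,2\pi)$, and $e^{-h(x)}=Q(e^{-x})$ lies in the lower half-plane, so again $\operatorname{Im}h(x)>0$. Theorem 2.1 gives (S). We verify the assumptions on $Q$ for the three parents.

- For Ali-Mikhail-Haq, $Q(w)$ is a positive multiple of $w/(1+qw)$. Negative points of $\Sigma$ satisfy $|w|<e^{-\pi\cot\omega}\le1/q$.
- For Frank, $Q(w)$ is a positive multiple of $1-e^{-\vartheta_0w}$. On $\Sigma$ we have $|\operatorname{Im}w|<\max_{y\ge0}e^{-y\cot\omega}|\sin y|=e^{-\omega\cot\omega}\sin\omega\le\pi/\vartheta_0$.
- For Joe, $Q(w)=1-(1-w)^{\vartheta_0}$. Bernstein functions preserve angles around the positive axis within the right half-plane, see Schilling, Song, Vondraček (2012), Proposition 3.6. Hence $|\arg(1-e^{-x})|\le|\arg x|<\pi/\vartheta_0$. Gomilko, Tomilov (2015) use this property in a similar way.

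For a Joe parent, $g(t)\sim t^{\vartheta_0/\vartheta_1}$ as $t\downarrow0$, so concavity requires $\vartheta_1\ge\vartheta_0$. □

## 5 Classical copulas as sectors of a common parent

We now prescribe the sector copulas $C_1,\dots,C_s$, including their parameters, and look for an Archimedean copula $C_0$ such that
$$C_0\big(C_1(u_{11},\dots,u_{1d_1}),\dots,C_s(u_{s1},\dots,u_{sd_s})\big)\tag{5}$$
is a copula for all $d_1,\dots,d_s$. The independence copula is always a solution, and the question is whether there is another one.

**Theorem 5.1**
Let $s\ge2$, and let $C_1,\dots,C_s$ be classical copulas with parameters as in Table 1. The following statements are equivalent.

(a) There is an Archimedean copula $C_0$ other than independence, with a generator that need not be completely monotone, such that (5) is a copula for all sector sizes.

(b) There is a parent in $\Psi_\infty$, with a nonconstant frailty taking finitely many values, that satisfies (S) with every sector.

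(c) The sectors do not include both a Clayton copula with $\vartheta<1/2$ and an Ali-Mikhail-Haq, Frank, or Joe copula.

If no Clayton parameter is below $1/2$, one may take $\psi_0(t)=(1-\varepsilon)e^{-t}+\varepsilon e^{-2t}$ with any sufficiently small $\varepsilon>0$.

**Proof**
That (b) implies (a) is clear.

*(c) implies (b).* First assume that no Clayton parameter is below $1/2$. Take $\psi_0$ as stated and put $\gamma=4\varepsilon/(1-\varepsilon)^2$. Solving a quadratic equation gives, for any child $\psi_1$,
$$Q(w)=\frac{2w}{(1-\varepsilon)(1+\sqrt{1+\gamma w})},\qquad 2g'=-\frac{\psi_1'}{\psi_1}\Big(1+\frac1{\sqrt{1+\gamma\psi_1}}\Big).\tag{6}$$
We show that each sector satisfies (S) for all small $\gamma$.

For a Clayton sector, put $\sigma(t)=(1+t)^{1/(2\vartheta)}$. Its derivative is completely monotone because $\vartheta\ge1/2$. By (6),
$$g'=\sigma'\cdot\Big(\frac1\sigma+\frac1{\sqrt{\sigma^2+\gamma}}\Big).$$
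As a function of $\sigma$, the bracket is the Laplace transform of $1+J_0(\sqrt\gamma\,x)\ge0$, where $J_0$ is the Bessel function. So (S) holds for every $\gamma$.

For an Ali-Mikhail-Haq sector, put $z=e^{-t}$ and $\tilde\vartheta=\vartheta-\gamma(1-\vartheta)$. Then
$$2g'=(1-\vartheta z)^{-1}+\big((1-\vartheta z)(1-\tilde\vartheta z)\big)^{-1/2}.$$
This series in $z$ has nonnegative coefficients as soon as $\tilde\vartheta\ge0$.

For a Frank or Joe sector, we use Lemma 3.3 with $\ell(w)-\ell(0)=-\log\big((1+\sqrt{1+\gamma w})/2\big)$. This function is holomorphic off $(-\infty,-1/\gamma]$. Since $\operatorname{Re}p$ is bounded below on $\Delta$, the cut misses $p(\Delta)$ for small $\gamma$. Condition (i) is evident. Condition (ii) holds because $\arg(1+\sqrt{1+\gamma w})\le\frac12\arg w$ in the upper half-plane. Condition (iii) holds for small $\gamma$ because $p$ is bounded on $3\le|z|\le4$.

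For a Gumbel sector, put $\alpha=1/\vartheta$. For $\gamma<1$,
$$2g'(t)=2\alpha t^{\alpha-1}+\sum_{k\ge1}\binom{-1/2}{k}\gamma^k\,\alpha t^{\alpha-1}e^{-kt^\alpha}.$$
The stable density $f_\alpha$ with transform $e^{-t^\alpha}$ satisfies $f_\alpha(x)\le Mx^{-1-\alpha}$ for some $M$, see Feller (1971), Section XVII.6. The function $\alpha t^{\alpha-1}e^{-kt^\alpha}$ is the transform of $xk^{-1-\vartheta}f_\alpha(xk^{-\vartheta})$, which is at most $Mx^{-\alpha}$ for every $k$. Hence $2g'$ is the transform of a function bounded below by
$$x^{-\alpha}\Big(\frac{2\alpha}{\Gamma(1-\alpha)}-M\big((1-\gamma)^{-1/2}-1\big)\Big).$$
This is positive for small $\gamma$.

If some Clayton parameter is below $1/2$, then by (c) all sectors belong to Clayton's or Gumbel's family. Choose $n\in\mathbb N$ with $n\vartheta\ge1/2$ for every Clayton parameter $\vartheta$. The $n$th root of a sector generator $\psi_i$ is a Clayton generator with parameter $n\vartheta$ or a rescaled Gumbel generator. These roots satisfy (S) under the above $\psi_0$ for small $\varepsilon$. Since $(\psi_0^n)^{-1}\circ\psi_i=\psi_0^{-1}\circ\psi_i^{1/n}$, the parent $\psi_0^n$ satisfies (b).

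*(a) implies (c).* Let $\psi_1$ be lattice and $\psi_2(t)=(1+t)^{-a}$ with $a>2$. Assume that (5) is a copula for all sector sizes. An Archimedean copula with independent bivariate margins is the independence copula, so we may take $s=2$. We show that $C_0(u,v)=uv$.

Put $\Lambda(x,t)=C_0(\psi_1(x),\psi_2(t))$. As in the proof of Lemma 2.2, the mixed differences of $\Lambda$ of all orders, taken with alternating signs, are probabilities of rectangles. The bivariate form of Bernstein's Theorem, see Berg, Christensen, Ressel (1984), Chapter 4, gives
$$\Lambda(x,t)=\mathbb Ee^{-xV_1-tV_2}$$
for some coupling of the two frailties. Let $p_1=\mathbb P(V_1=1)$ and $H(t)=\mathbb E[e^{-tV_2}\mid V_1=1]$. Then $H$ is holomorphic for $\operatorname{Re}t>-1$, and
$$|H(t)|\le(1+\operatorname{Re}t)^{-a}/p_1.\tag{7}$$
Since $\Lambda(x,t)/\psi_1(x)\to H(t)$ as $x\to\infty$, the limit
$$R(v)=\lim_{u\downarrow0}C_0(u,v)/u$$
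exists for $v\in(0,1]$, and $R(\psi_2(t))=H(t)$ for $t\ge0$.

By the symmetry of $C_0$, we also have $R(\psi_1(x))=\lim_{t\to\infty}\Lambda(x,t)/\psi_2(t)$. Each of these ratios is a probability generating function in $z=e^{-x}$. By Vitali's Theorem, their limit is holomorphic for $|z|<1$. The generating function of $V_1$ is invertible near zero, so $R$ extends holomorphically to a neighborhood of zero.

Now put $A(\zeta)=H(e^{-\zeta/a}-1)$, which is holomorphic for $|\operatorname{Im}\zeta|<a\pi/2$. It equals $R(e^\zeta)$ for real $\zeta\le0$, and hence for all $\zeta$ in the strip with sufficiently negative real part. Because $a>2$, the strip is wider than $2\pi$. The identity theorem gives $A(\zeta+2\pi i)=A(\zeta)$ wherever both sides are defined. Thus $w\mapsto A(\log w)$ extends $R$ to an entire function. Applying (7) with $|\operatorname{Im}\zeta|\le\pi$, we get
$$|R(w)|\le\frac{|w|}{p_1\cos^a(\pi/a)},\qquad w\in\mathbb C.$$
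By Liouville's Theorem and $R(1)=1$, it follows that $R(w)=w$.

Finally, let $v,w\in(0,1]$. For small $u>0$ we have $C_0(u,v)>0$, and associativity gives
$$\frac{C_0(u,C_0(v,w))}{u}=\frac{C_0(C_0(u,v),w)}{C_0(u,v)}\cdot\frac{C_0(u,v)}{u}.$$
Letting $u\downarrow0$ yields $C_0(v,w)=wv$. □

**Remark 5.2**
The threshold $\vartheta=1/2$ corresponds to a Kendall's tau of $1/5$. The last part of the proof applies to every lattice generator $\psi_1$, not only to the three classical ones.

## 6 Examples

### 6.1 All five classical families under one parent

Take the Ali-Mikhail-Haq parent with $\vartheta_0=1/2$, so that $q=1$. By Table 3, it accepts Clayton sectors with $\vartheta\ge1$, Frank sectors with $\vartheta\ge2$, Joe sectors with $\vartheta\ge3$, and Gumbel sectors with $\vartheta\ge2$. By Hofert (2008), it also accepts Ali-Mikhail-Haq sectors with $\vartheta\ge1/2$. Any number of these sectors, of any sizes, form a copula.

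Since the parent is lattice, each sector frailty is, given $V_0$, a sum of $V_0$ independent variables with transform $e^{-g}$. For Frank and Joe sectors, the probability mass function of these summands is obtained by dividing power series. For the other sectors, at most one Laplace inversion is required, rather than one for every value of $V_0$.

### 6.2 A chain of four families

By Theorem 4.1, the fully nested structure with generators Ali-Mikhail-Haq$(1/2)$, Frank$(2)$, Joe$(3)$, and Gumbel$(3)$, read from the root inwards, is a copula for any number of variables at each level. Each of the last three parameters is the smallest one that its parent allows.

### 6.3 A pair that fails for all parameters

For a Frank parent and a Clayton child with $1+\vartheta_1\ge\vartheta_0/(1-e^{-\vartheta_0})$, Table 1 shows that the node is concave on $[0,\infty)$. The child is then more concordant than the parent. Nevertheless, (1) is not a copula for large $d$, however large $\vartheta_1$ is. The reason is that Frank's cross ratio becomes unbounded at negative arguments, which do not occur in the formula for the copula.

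## 7 Conclusion

For sectors of arbitrary size, we characterized the completely monotone parents of the Clayton, Frank, Gumbel, and Joe families and of family no. 12. We determined all nestable pairs of classical families, and all collections of classical copulas, none equal to independence, that have a common Archimedean parent other than independence. Sectors with lower, upper, two-sided, and no tail dependence can thus be combined in one nested Archimedean copula.

Three questions remain open. The exact parameter regions with a Gumbel child are known only for a Joe parent with $\vartheta_0\ge2$. Theorem 3.4 gives no criterion for the parents of the Ali-Mikhail-Haq family, which lacks the strongly dependent members that the proof needs. Finally, the impossibility results do not specify the sector size at which a nested structure first fails to be a copula.

## References

Berg, C., Christensen, J. P. R., Ressel, P. (1984)
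Harmonic Analysis on Semigroups
Springer

Feller, W. (1971)
An Introduction to Probability Theory and Its Applications: Volume II
Wiley

Genest, C., MacKay, R. J. (1986)
Copules archimédiennes et familles de lois bidimensionnelles dont les marges sont données
Canadian Journal of Statistics, 14, 145-159

Gomilko, A., Tomilov, Y. (2015)
On subordination of holomorphic semigroups
Advances in Mathematics, 283, 155-194

Górecki, J., Hofert, M., Holeňa, M. (2017)
On structure, family and parameter estimation of hierarchical Archimedean copulas
Journal of Statistical Computation and Simulation, 87, 3261-3324

Górecki, J., Hofert, M., Okhrin, O. (2021)
Outer power transformations of hierarchical Archimedean copulas: Construction, sampling and estimation
Computational Statistics & Data Analysis, 155, 107109

Hering, C., Hofert, M., Mai, J.-F., Scherer, M. (2010)
Constructing hierarchical Archimedean copulas with Lévy subordinators
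Journal of Multivariate Analysis, 101, 1428-1433

Hofert, M. (2008)
Sampling Archimedean copulas
Universität Ulm, Preprint 2007-10, version of 2008-05-16

Hofert, M., Pham, D. (2013)
Densities of nested Archimedean copulas
Journal of Multivariate Analysis, 118, 37-52

Joe, H. (1997)
Multivariate Models and Dependence Concepts
Chapman & Hall/CRC

Kaluza, T. (1928)
Über die Koeffizienten reziproker Potenzreihen
Mathematische Zeitschrift, 28, 161-170

McNeil, A. J. (2008)
Sampling nested Archimedean copulas
Journal of Statistical Computation and Simulation, 78, 567-581

Nelsen, R. B. (2006)
An Introduction to Copulas, second edition
Springer

Oakes, D. (1989)
Bivariate survival models induced by frailties
Journal of the American Statistical Association, 84, 487-493

Rezapour, M. (2015)
On the construction of nested Archimedean copulas for d-monotone generators
Statistics & Probability Letters, 101, 21-32

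Schilling, R. L., Song, R., Vondraček, Z. (2012)
Bernstein Functions: Theory and Applications, second edition
De Gruyter

Widder, D. V. (1946)
The Laplace Transform
Princeton University Press

Yang, C., Li, D. (2026)
Archimedean Copula Inference via Taylor-Mode AD
arXiv:2605.23134

Yannaros, N. (1988)
On Cox processes and gamma renewal processes
Journal of Applied Probability, 25, 423-427
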